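# HONEST INFERENCE FOR ENVELOPE AND PARTIAL LEAST SQUARES REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We construct confidence intervals for linear combinations of the coefficients in envelope models. Coverage requires an upper bound $u$ on the envelope dimension, together with reflection-symmetric errors for response envelopes or normal data for predictor envelopes. It then holds in finite samples, in every dimension and at every parameter value. Suppose also that the data are normal, the envelope is well identified with dimension $u$, and the covariance matrix has bounded norm and trace $o(n)$. Then the length is asymptotically that given by the maximum likelihood variance formula. For partial least squares regression with one response of bounded variance, at most $u$ components and $p$ normal predictors with bounded spectrum, we show that the minimax length of an honest interval has order $\min\{1,n^{-1/2}(1+p/n)^{u-1/2}\}$. In that model a coefficient can be estimated uniformly consistently, without sparsity, if and only if $n\to\infty$ and $p=o(n^{2u/(2u-1)})$.

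*Key words and phrases:* Confidence intervals, envelopes, equivariance, minimax rates, partial least squares, reducing subspaces, sample splitting.

## 1. Introduction

Envelope methods begin with the multivariate linear model

$$Y=\beta X+\varepsilon,\qquad Y\in\mathbb R^r,\quad X\in\mathbb R^p. \tag{1.1}$$

Cook, Li and Chiaromonte (2010), henceforth CLC, assumed that the columns of $\beta$ lie in a $u$-dimensional reducing subspace of the error covariance matrix. They also proposed placing the rows of $\beta$ in a reducing subspace of the predictor covariance matrix. That second model is the population model of partial least squares (PLS) with $u$ components (Helland (1990); Cook, Helland and Su (2013)). We ask what can be inferred about an individual coefficient or prediction under either model.

### 1.1. Motivation

The case for envelopes rests on standard errors, which in one example of CLC fall by factors of up to 65.8. These standard errors come from a limit taken at a fixed parameter in a fixed dimension. Call an interval *honest* if it has at least its nominal coverage at every parameter in the model. The usual interval is far from honest.

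**Proposition 1.1.** *Let $p=u=1$, fix $r\ge2$, and take normal errors and $\sum X_t^2=n$. Consider the Wald interval for the first coordinate of $\beta$, based on the envelope maximum likelihood estimator (MLE) and the variance formula (5.7) of CLC. Whatever its nominal level, its minimum coverage over the envelope model has limit superior at most $1/r$.*

Large dimension raises a second difficulty. Section 8.7 of CLC conjectures that envelopes permit estimation when $p>n$. Their rejoinder is more cautious, because PLS is inconsistent unless $p/n\to0$ in the setting of Chun and Keleş (2010).

We prove three results.

1. Given an upper bound on the envelope dimension and a symmetry assumption, any rotation-equivariant fitting algorithm yields an explicit honest interval in finite samples (Theorem 3.1). Nothing is assumed about dimension, signal strength or eigenvalues.
2. For normal data with a well-identified envelope of known dimension, bounded covariance norm and trace $o(n)$, honesty costs nothing to first order (Theorem 4.1).
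3. For univariate normal PLS regression with bounded spectrum and bounded response variance, we find the minimax length, up to constants, for all $n$ and $p\ge2u$ (Theorem 5.1).

The first two rest on one observation. Reflection across the envelope preserves the distribution of the data, so the error of an equivariant estimator is exactly symmetric in every direction orthogonal to the envelope. Only $u$ directions need correction, however many parameters the envelope has.

### 1.2. Outline

Section 2 describes the models through their symmetry. The intervals are constructed in Section 3 and their efficiency is studied in Section 4. Section 5 treats $n<p$. Sections 6 and 7 interpret the results and relate them to earlier work, and Section 8 states their limits. Proofs are in the Appendix.

### 1.3. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The $\ell_1$ and $\ell_\infty$ norms are $|\cdot|_1$ and $|\cdot|_\infty$, and the latter also denotes the induced matrix norm. The standard normal distribution function is $\Phi$.

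For a subspace $\mathcal E$, let $P$ be the projection onto it, $Q=I-P$, and let $\rho=P-Q$ be the reflection across it. Then $\mathcal E$ reduces a symmetric matrix $\Sigma$ exactly when $\rho\Sigma\rho=\Sigma$.

We omit the intercept. For normal data it can be removed by an orthogonal transformation that discards one observation.

## 2. Reflections

### 2.1. Two envelope models

Let $Z\in\mathbb R^d$ be the vector being enveloped and $U\in\mathbb R^k$ the other vector in (1.1). In both models below, $\mathcal E\subseteq\mathbb R^d$ is an unknown subspace of dimension at most $u$, where $u\le d$ is given. We fix $a\in\mathbb R^d$ and $c\in\mathbb R^k$.

**(R) Response envelope.** Here $Z=Y$, $U=X$ is non-stochastic, and $\mathrm{span}(\beta)\subseteq\mathcal E$. The errors are independent, and $\varepsilon_t$, $-\varepsilon_t$ and $\rho\varepsilon_t$ have the same distribution. Put $b=\beta c$.

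**(P) Predictor envelope.** Here $Z=X$ and $U=Y$, and the observations are independent copies of a centered normal vector. The subspace $\mathcal E$ reduces $\Sigma_Z=\mathrm{Var}(Z)>0$ and contains $\mathrm{span}(\beta^T)$. Put $b=\beta^Tc$.

The target is $\theta=a^Tb$. In both models $b\in\mathcal E$, and replacing each $Z_t$ by $\rho Z_t$ leaves the distribution of the sample unchanged. Model (R) contains the model of CLC. It also allows errors without moments, and normal errors whose covariance depends arbitrarily on $X$ provided that $\mathcal E$ reduces it.

### 2.2. Equivariant statistics

A statistic $F$ with $d$ rows is *equivariant* if replacing each $Z_t$ by $OZ_t$ changes it to $OF$, for every orthogonal $O$. Examples are least squares, PLS, ridge regression and the envelope MLE when it is unique.

**Proposition 2.1.** *If $F$ is equivariant and $v\perp\mathcal E$, then $v^TF$ is symmetrically distributed about zero.*

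Indeed, $F$ has the distribution of $\rho F$, and $\rho v=-v$. The conclusion extends to any algorithm that is applied after an independent uniform rotation of the $Z_t$ and whose output is rotated back.

## 3. Exact Intervals

### 3.1. Preliminary results

Call a real random variable $\xi$ *balanced* if $\xi=\xi'+\xi''$, where $\xi'$ is symmetric about zero and $\xi''$ is symmetric about zero conditionally on a $\sigma$-field for which $\xi'$ is measurable. If $\xi$ is balanced, so is $-\xi$.

**Lemma 3.1.** *If $\xi$ is balanced, then $\Pr(\xi\le0)\ge1/4$, and $\mathrm E\max\{-3t,\min(\xi,t)\}\le0$ for all $t\ge0$.*

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_{2B}$ be balanced, with the pairs $(\xi_{2j-1},\xi_{2j})$ independent and $B\ge2$. Let $\bar\xi_j$ be the average of pair $j$. For $z\ge0$ put*

$$q=1-\Phi(z),\qquad c_B=3\big(z+\sqrt{2\log B}\big)^2+5q^{-3/2}.$$

*Then, with probability at least $1-2q-4B^{-2}$,*

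$$\Big|\sum_j\bar\xi_j\Big|\le z\Big(\sum_j\bar\xi_j^2\Big)^{1/2}+c_B\max_i|\xi_i|.$$

### 3.2. Reduction to $u$ nuisance parameters

Divide $n=(2B+1)m$ observations into blocks $0,1,\dots,2B$ of size $m$. Blocks $2j-1$ and $2j$ are partners, and $i'$ denotes the partner of $i$. In each block compute

$$S_Z=m^{-1}\sum Z_tZ_t^T,\qquad S_{ZU}=m^{-1}\sum Z_tU_t^T,\qquad S_U=m^{-1}\sum U_tU_t^T.$$

We require $S_U>0$ in each block under (R), and $m\ge u$ under (P).

Use block 0, in any way, to choose a semi-orthogonal $G\in\mathbb R^{d\times u}$ and two equivariant statistics $\tilde b\in\mathbb R^d$ and $V\in\mathbb R^{d\times u}$. Ideally $\tilde b$ estimates $b$, and $G$ and $V$ estimate a basis of $\mathcal E$. Write $\tilde b_i$ and $V_i$ for the values on block $i\ge1$. In each of these blocks also compute

$$\text{(R):}\quad \hat H=G,\qquad \hat\mu=G^TS_{ZU}S_U^{-1}c;$$

$$\text{(P):}\quad \hat H=S_ZG(G^TS_ZG)^{-1},\qquad \hat\mu=(G^TS_ZG)^{-1}G^TS_{ZU}c.$$

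The population version of $\hat H$ is $H=G$ under (R) and $H=\Sigma_ZG(G^T\Sigma_ZG)^{-1}$ under (P). Define

$$\hat\delta_i=\hat\mu_{i'}-\hat H_{i'}^T\tilde b_i,\qquad A_i=V_i^T\hat H_{i'},\qquad \psi_i(\lambda)=a^T\tilde b_i+\lambda^T\hat\delta_i.$$

**Proposition 3.1.** *Condition on block 0.*

1. *If $\lambda_*\in\mathbb R^u$ satisfies $a-H\lambda_*\perp\mathcal E$, then $\psi_i(\lambda_*)-\theta$ and each coordinate of $V_i^Ta-A_i\lambda_*$ are balanced.*
2. *If no such $\lambda_*$ exists, then there is a $\lambda\ne0$ for which each coordinate of $A_i\lambda$ is balanced.*

### 3.3. Implementation

Bars denote averages over $i=1,\dots,2B$.

a. Compute $\epsilon=\max_i|A_i\bar A^{-1}-I|_\infty$. If $\bar A$ is singular or $\epsilon\ge1$, report $\mathbb R$.

b. Otherwise put $\hat\lambda=\bar A^{-1}\bar V^Ta$ and
$$\Delta=\frac{\max_i|V_i^Ta-A_i\hat\lambda|_\infty}{1-\epsilon}\;\max_i|\bar A^{-T}\hat\delta_i|_1 .$$

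c. Put $\psi_i=\psi_i(\hat\lambda)$. Let $R$ be the range of the $\psi_i$, and let $s^2$ be the variance, with divisor $B$, of their $B$ pair averages.

d. Report either $I_0=[\min_i\psi_i-\Delta,\ \max_i\psi_i+\Delta]$ or $I_1=[\bar\psi-h,\ \bar\psi+h]$, where
$$h=\Delta+\frac{z(s+\Delta)+c_B(R+2\Delta)/\sqrt B}{\sqrt B-z}.$$

For $I_1$ at level $1-\alpha$, define $z$ by $2\{1-\Phi(z)\}=\alpha-4B^{-2}-2(u+1)(3/4)^B$. We take $B$ large enough that the right side is positive and $B>z^2$.

**Theorem 3.1.** *Under (R) or (P), for every dimension, every parameter value and every choice of $G$, $\tilde b$ and $V$ as above,*

$$\Pr(\theta\in I_0)\ge1-2(u+1)(3/4)^B,\qquad \Pr(\theta\in I_1)\ge1-\alpha .$$

## 4. Asymptotic Efficiency

In this section the data are normal. Under (R) the errors have a common covariance matrix, and every block has the same matrix $S_U=\Sigma_U$. The latter can be arranged by an orthogonal transformation of the observations.

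### 4.1. The target variance

Write $T=(S_Z,S_{ZU},S_U)$ and $T_*=\mathrm ET=(\Sigma_Z,\Sigma_{ZU},\Sigma_U)$. Let $\Sigma$ be the covariance matrix of $Z$ given $U$, and let $\Gamma$ be a semi-orthogonal basis matrix for $\mathcal E$. Put

$$\Sigma_{ZU}\Sigma_U^{-1}=\Gamma\eta,\quad b=\Gamma\zeta,\quad \Omega=\Gamma^T\Sigma\Gamma,\quad \Omega_Z=\Gamma^T\Sigma_Z\Gamma,\quad \Sigma_2=Q\Sigma Q.$$

With the Krylov matrix $K(T)=(S_{ZU},S_ZS_{ZU},\dots,S_Z^{u-1}S_{ZU})$, we assume that

$$\|\Sigma_Z\|\le\kappa,\quad \kappa^{-1}I\le\Sigma_U\le\kappa I,\quad \Omega\ge\kappa^{-1}I,\quad \mathrm{sv}_u\{K(T_*)\}\ge\kappa^{-1}, \tag{4.1}$$

where $\mathrm{sv}_u$ is the $u$th largest singular value. The last condition says that the envelope has dimension $u$ and is well identified. The eigenvalues on $\mathcal E^\perp$ may be arbitrarily small and may coincide with those of $\Omega$. Define

$$M(\omega)=\eta\Sigma_U\eta^T+(\Omega-\omega I)^2\Omega^{-1}=\Omega_Z-2\omega I+\omega^2\Omega^{-1}.$$

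**Lemma 4.1.** *Under (4.1), $M(\omega)\ge c_0I$ for $0\le\omega\le\kappa$, where $c_0>0$ depends only on $\kappa$, $u$ and $k$.*

This gives the nonsingularity that CLC anticipated in their Section 5.2. Let $\gamma_j$ be an orthonormal eigenbasis of $\Sigma$ on $\mathcal E^\perp$, with eigenvalues $\omega_j$, and set

$$\sigma_*^2=\sigma_1^2+\sum_j\omega_j(a^T\gamma_j)^2\,\zeta^TM(\omega_j)^{-1}\zeta. \tag{4.2}$$

Here $\sigma_1^2=(a^T\Gamma\Omega\Gamma^Ta)(c^T\Sigma_U^{-1}c)$ under (R), and $\sigma_1^2=(a^T\Gamma\Omega_Z^{-1}\Gamma^Ta)\,\mathrm{Var}(c^TY\mid X)$ under (P). Formula (4.2) is the fixed-dimension asymptotic variance of the MLE of $\theta$. It is (5.7) of CLC under (R), and the formula of Cook, Helland and Su (2013) under (P).

### 4.2. An estimator without manifold optimization

Let $\hat\Gamma$ hold the $u$ leading left singular vectors of $K(T)$. Put $\hat Q=I-\hat\Gamma\hat\Gamma^T$, $S=S_Z-S_{ZU}S_U^{-1}S_{ZU}^T$, $\hat\Omega=\hat\Gamma^TS\hat\Gamma$, $\hat\Omega_Z=\hat\Gamma^TS_Z\hat\Gamma$ and $\hat\Sigma_2=\hat QS\hat Q$. Solve the linear equation

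$$D\hat\Omega_Z-2\hat\Sigma_2D+\hat\Sigma_2^2D\hat\Omega^{-1}=\hat QS_Z\hat\Gamma-\hat\Sigma_2S\hat\Gamma\hat\Omega^{-1} \tag{4.3}$$

for $D\in\mathbb R^{d\times u}$. Set $\tilde b=(\hat\Gamma+D)\hat\zeta$, where $\hat\zeta=\hat\Gamma^TS_{ZU}S_U^{-1}c$ under (R) and $\hat\zeta=\hat\Omega_Z^{-1}\hat\Gamma^TS_{ZU}c$ under (P). Set $\tilde b=0$ if it is not uniquely defined. This statistic is equivariant and does not depend on the basis $\hat\Gamma$.

Take $G$ to be $\hat\Gamma$ from block 0, and take $V=K(T)K(T_0)^\dagger G$, where $T_0$ holds the moments of block 0.

**Theorem 4.1.** *Fix $k,u,\kappa$ and $\alpha$. Consider any sequence of normal models (R) or (P) as above that satisfy (4.1), with $\|a\|=\|c\|=1$. Suppose that $B\to\infty$ and $B^4(1+\mathrm{tr}\,\Sigma_Z)/n\to0$. With the choices just described,*

$$\sqrt n\,h-\Phi^{-1}(1-\alpha/2)\,\sigma_*\to0\quad\text{in probability.}$$

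*If $\sigma_*$ is bounded away from zero, then also $\sqrt n(\bar\psi-\theta)/\sigma_*\to N(0,1)$ in distribution.*

A suitable $B$ exists whenever $n\to\infty$ and $\mathrm{tr}\,\Sigma_Z=o(n)$. This covers $d=o(n)$, and it covers arbitrarily large $d$ when the eigenvalues decay, as they do for finely sampled curves.

## 5. Regressions with $n<p$

Under (R), least squares gives root-$n$ intervals in every dimension. Under (P) that option disappears when $p>n$. Consider (P) with a scalar response $y=b^TX+\varepsilon$, and let $\Theta$ be the set of parameters with

$$\kappa^{-1}I\le\Sigma_X\le\kappa I,\qquad \mathrm{Var}(y)\le\kappa,\qquad \dim\mathcal E\le u.$$

No sparsity, eigengap or minimum signal is assumed, and $\Sigma_X$ is unknown. Put

$$\varrho=\min\big\{1,\ n^{-1/2}(1+p/n)^{u-1/2}\big\}.$$

**Theorem 5.1.** *Fix $u\ge1$, $\kappa\ge4$ and $0<\alpha<1/2$. There are constants $C_1,C_2>0$, depending only on these, such that the following hold for all $n\ge1$, $p\ge2u$ and unit vectors $a$.*

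1. *Some interval for $a^Tb$ has coverage at least $1-\alpha$ throughout $\Theta$ and length always at most $C_2\varrho$.*
2. *For every interval with coverage at least $1-\alpha$ throughout $\Theta$, there is a point of $\Theta$ at which its length is at least $C_1\varrho$ with probability at least $1/2-\alpha$. This point can be chosen to satisfy (4.1) with a constant depending only on $u$.*
3. *The minimax root mean squared error for $a^Tb$ over $\Theta$ lies between $C_1\varrho$ and $C_2\varrho$.*

The interval in part 1 differs from those of Section 3 and uses the value of $\kappa$. It matches unbiased estimates of $a^T\Sigma_X^jb$, $j=1,\dots,2u$, to a measure with $u$ atoms. The lower bound hides two interlacing sets of $u$ eigenvalues in an isotropic background.

## 6. Interpretations

For PLS regression over $\Theta$, Theorems 4.1 and 5.1 give four regimes as $n\to\infty$.

| Dimension | Length of an honest interval |
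|---|---|
| $p=o(n)$, under (4.1) | $2\Phi^{-1}(1-\alpha/2)\sigma_*/\sqrt n$ is attained |
| $p=O(n)$ | minimax order $n^{-1/2}$ |
| $n\ll p\ll n^{2u/(2u-1)}$ | minimax order $p^{u-1/2}/n^u$ |
| $p\gtrsim n^{2u/(2u-1)}$ | minimax order 1 |

Thus the inconsistency of PLS as a vector estimator does not prevent inference on its coordinates. The sample size needed for a fixed accuracy has order $p^{1-1/(2u)}$.

Two further consequences follow from Theorem 5.1. First, the trace condition in Theorem 4.1 cannot be weakened to $\mathrm{tr}\,\Sigma_Z=O(n)$ under (P), for any honest interval. The reason is that $\sigma_*$ is bounded under (4.1), while $\sqrt n\varrho$ grows with $p/n$. Second, the bound on $u$ is what makes polynomially large $p/n$ tractable. Taking $u$ large shows that without this bound no estimator is uniformly consistent once $p\ge n^{1+\epsilon}$ for some $\epsilon>0$.

The two symmetric pieces of the balanced variable in Proposition 3.1 are finite-sample counterparts of the two terms in Corollary 6.1 of CLC. One is the error made with a known envelope, and the other is the cost of estimating the envelope. Proposition 2.1 also locates the bias raised by Yu and Zhu in the discussion of CLC: whenever it exists, the bias of an equivariant estimator of $b$ lies inside $\mathcal E$.

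## 7. Relationships with Other Theory and Methods

### 7.1. Envelopes and partial least squares

The limit theorems of CLC and Cook, Helland and Su (2013), and the bootstrap theory of Eck and Cook (2017), are pointwise and in fixed dimension. Proposition 1.1 is an instance of the non-uniformity described by Leeb and Pötscher (2005). In high dimension, Cook and Forzani (2019) gave rates for PLS prediction, and Basa, Cook, Forzani and Marcos (2024) gave limit distributions for one component. Kwon and Zou (2023) and Jacobson and Kwon (2025) analyzed prediction risk with envelope-related parameters treated as known. We know of no earlier finite-sample interval that attains (4.2), and of no earlier version of the rate in Theorem 5.1.

### 7.2. Debiasing and batching

Under (P), $\psi_i(\lambda)$ has the form of a debiased estimator (Zhang and Zhang (2014)), used with cross-fitting (Chernozhukov et al. (2018)). Here the correction needs only $u$ unknown coefficients and is exact.

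Koltchinskii and Lounici (2016) and Koltchinskii, Löffler and Nickl (2020) exploited the fact that the bias of a sample eigenvector is aligned with its target. Our use of Gaussian concentration for remainders follows their work.

Intervals from independent batches appear in Ibragimov and Müller (2010), and $I_0$ adapts the hull of Kuchibhotla, Balakrishnan and Wasserman (2024). Exact and asymptotically efficient intervals for bounded means are due to Romano and Wolf (2000); see also Austern and Mackey (2022). Our treatment of $\lambda_*$ follows Berger and Boos (1994), and Lemma 4.1 is the controllability test of Hautus (1969).

### 7.3. Moment methods

Kong and Valiant (2018) used unbiased estimates of spectral moments to estimate explained variance with $n<p$. The estimates in Theorem 5.1 are of that type. Polynomial interpolation and moment matching for finitely many atoms are familiar from mixture models (Wu and Yang (2020)). The step that makes our lower bound sharp is a normal approximation to the hidden components given the Gram matrix.

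## 8. Conclusions

The symmetry that defines an envelope is enough for exact inference. Under the conditions of Theorem 4.1, the efficiency gains computed by CLC survive the demand for honesty. For normal PLS regression with bounded spectrum, the envelope assumption supports inference up to a sharp power of the sample size.

The results have limits. Coverage requires an envelope of dimension at most $u$. The intervals of Section 3 can be the whole line when $u$ is too large or identification is weak, although they can be intersected with another honest interval by dividing $\alpha$. The constant $c_B$ is large, so $I_0$ is preferable for moderate $B$ and the advantage of $I_1$ is asymptotic. Normality is used throughout for (P). We have not found the optimal constant when $p/n$ has a positive finite limit.

## Appendix: Proofs

### A. Proposition 1.1

Take $\Sigma=\mathrm{diag}(\omega_1,\dots,\omega_r)$ with distinct entries, and $\beta=t(\omega_1/n)^{1/2}e_1$ with $t>0$. Let $\hat\beta$ be the least squares estimator and $S$ the residual covariance matrix. By (4.10) of CLC, the estimated envelope is spanned by the unit vector $\hat\gamma$ that minimizes

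$$(\gamma^TS\gamma)\,\gamma^T(S+\hat\beta\hat\beta^T)^{-1}\gamma=(\gamma^TS\gamma)(\gamma^TS^{-1}\gamma)-\frac{(\gamma^TS\gamma)(\gamma^TS^{-1}\hat\beta)^2}{1+\hat\beta^TS^{-1}\hat\beta}.$$

In an eigenbasis of $S$ with eigenvalues $l_i$, the first term is $1+\sum_{i<j}\gamma_i^2\gamma_j^2(l_i-l_j)^2/(l_il_j)$. The second is $O_P(n^{-1})$. Hence $\hat\gamma$ is within $O_P(n^{-1/2})$ of some $\pm e_j$.

There the second term equals $z_j^2/n+o_P(n^{-1})$, where $z_j=(n/\omega_j)^{1/2}\hat\beta_j$ and $z\sim N(te_1,I)$. So $j$ maximizes $|z_j|$ with probability tending to one.

If $j\ne1$, the estimate of $\beta_1$ and its standard error from (4.2) are both $O_P(n^{-1})$, and the interval misses $\beta_1$. The limiting coverage is therefore at most $\Pr(|z_1|=\max_j|z_j|)$, which tends to $1/r$ as $t\to0$. ∎

### B. Results of Section 3

**Proof of Lemma 3.1.** Both pieces are nonpositive with probability at least $1/4$.

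Let $f(x)=\max\{-3t,\min(x,t)\}$ and consider $\{f(x+y)+f(x-y)\}/2$. This is at most $t$. It is at most $x$ if both arguments are at least $-3t$, and at most $-t$ otherwise. It is therefore bounded by the odd function $\max\{-t,\min(x,t)\}$. Average first over $\xi''$ and then over $\xi'$. ∎

**Proof of Lemma 3.2.** Put $\ell=2\log B$, $Y_j=\max(|\xi_{2j-1}|,|\xi_{2j}|)$ and $Y=\max_jY_j$. Let $t$ be the least nonnegative number with $\sum_j\Pr(Y_j>t)\le\ell$.

If $t>0$, then $\sum_j\Pr(Y_j\ge t)\ge\ell$. Hence in all cases $\Pr(Y<t)\le e^{-\ell}$. The number of $j$ with $Y_j>t$ exceeds $3\ell$ with probability at most $e^{(e-1)\ell-3\ell}\le e^{-\ell}$.

Let $W_j=\{f(\xi_{2j-1})+f(\xi_{2j})\}/2$, with $f$ as above. The $W_j$ are independent, lie in $[-3t,t]$ and have nonpositive means. Outside the two exceptional events,

$$t\le Y,\qquad \sum\bar\xi_j\le\sum W_j+3\ell Y,\qquad \|W\|\le\|\bar\xi\|+\sqrt{3\ell}\,Y. \tag{B.1}$$

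Let $\sigma^2=\sum\mathrm{Var}(W_j)$. We claim that

$$\Pr\Big\{\sum(W_j-\mathrm EW_j)>z\sigma+5q^{-3/2}t\Big\}\le q. \tag{B.2}$$

We may assume $\sigma>0$, and we put $x=t/\sigma$. If $x>q/5$, Chebyshev's inequality gives (B.2).

For $x\le q/5$ we use the Berry–Esseen theorem for independent summands, with constant $0.56$ (Shevtsova (2010)). It bounds the probability by $1-\Phi(z+5q^{-3/2}x)+2.5x$. This function is convex in $x\ge0$ and equals $q$ at zero. At $x=q/5$ it is at most $1-\Phi(z+1)+q/2\le q$. This proves (B.2).

Next put $\tau^2=\sum\mathrm EW_j^2\ge\sigma^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$\Pr(\|W\|^2\le\tau^2-y)\le\exp\Big\{-y^2\Big/\Big(2\sum\mathrm EW_j^4\Big)\Big\},$$

and $\sum\mathrm EW_j^4\le9t^2\tau^2$. Thus $\tau\le\|W\|+3t\sqrt{2\ell}$, except with probability $e^{-\ell}$. Combining this with (B.1) and (B.2),

$$\sum\bar\xi_j\le z\|\bar\xi\|+(6z\sqrt\ell+3\ell+5q^{-3/2})Y\le z\|\bar\xi\|+c_BY.$$

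Repeat the argument for $-\xi$, for which the first two exceptional events are the same. The total exceptional probability is at most $2q+4e^{-\ell}$. ∎

**Proof of Proposition 3.1.** For fixed $x\in\mathbb R^d$ and $t\in\mathbb R$, the vector $t\hat\mu-\hat H^Tx$ is symmetric about $H^T(tb-x)$. Under (R) its error is linear in the $\varepsilon_t$. Under (P) it is the least squares coefficient of $tc^TU-x^TZ$ on $G^TZ$. The population coefficient is $H^T(tb-x)$, and the population residual is normal and independent of $G^TZ$.

Put $v=a-H\lambda_*$, so that $v^Tb=0$. Given block $i$, the variable $\psi_i(\lambda_*)$ is therefore symmetric about

$$a^T\tilde b_i+\lambda_*^TH^T(b-\tilde b_i)=\theta+v^T\tilde b_i.$$

Likewise $V_i^Ta-A_i\lambda_*$ is conditionally symmetric about $V_i^Tv$. Proposition 2.1 now gives part 1.

If no $\lambda_*$ exists, then $PH$ has rank less than $\dim\mathcal E\le u$. So $H\lambda\perp\mathcal E$ for some $\lambda\ne0$. Part 2 follows from the same argument with $a$ replaced by zero. ∎

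**Proof of Theorem 3.1.** Condition on block 0. By Lemma 3.1, $B$ independent balanced variables include both a nonnegative and a nonpositive value, except with probability $2(3/4)^B$. We apply this to odd $i$.

Suppose first that $\lambda_*$ exists. Except with probability $2(u+1)(3/4)^B$, each of the $u+1$ sequences in part 1 of Proposition 3.1 has this property. Assume that it does, and that step a does not report $\mathbb R$. With $x=\bar A(\lambda_*-\hat\lambda)$,

$$V_i^Ta-A_i\lambda_*=(V_i^Ta-A_i\hat\lambda)-x-(A_i\bar A^{-1}-I)x.$$

Each coordinate on the left takes both signs as $i$ varies, so

$$|x|_\infty\le\max_i|V_i^Ta-A_i\hat\lambda|_\infty+\epsilon|x|_\infty .$$

Hence $|\psi_i(\lambda_*)-\psi_i|=|x^T\bar A^{-T}\hat\delta_i|\le\Delta$ for all $i$. Since $\theta$ lies between the extremes of the $\psi_i(\lambda_*)$, it belongs to $I_0$.

Let $\bar\psi_*$, $s_*$ and $R_*$ be computed from the $\psi_i(\lambda_*)$. Then $\max_i|\psi_i(\lambda_*)-\theta|\le R_*$. Except with the further probability in Lemma 3.2,

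$$B|\bar\psi_*-\theta|\le z\sqrt B\,(s_*+|\bar\psi_*-\theta|)+c_BR_*.$$

Now use $|\bar\psi_*-\bar\psi|\le\Delta$, $s_*\le s+\Delta$ and $R_*\le R+2\Delta$ to obtain $\theta\in I_1$.

If $\lambda_*$ does not exist, take $\lambda$ from part 2 of Proposition 3.1 and suppose that $\bar A$ is invertible. Except with probability $2u(3/4)^B$, the same argument gives $|x|_\infty\le\epsilon|x|_\infty$ for $x=\bar A\lambda\ne0$. Then $\epsilon\ge1$, and $\mathbb R$ is reported. ∎

### C. Results of Section 4

**Proof of Lemma 4.1.** If $x^TM(\omega)x=0$, then $\eta^Tx=0$ and $\Omega x=\omega x$. Thus $\Omega_Zx=\omega x$, and so $x^T\Gamma^TK(T_*)=0$. By (4.1), $x=0$. The admissible values of $(\eta,\Omega,\Sigma_U,\omega)$ form a compact set that does not depend on $d$, which makes the bound uniform. ∎

**Proof of Theorem 4.1.** Constants depend only on $\kappa,u,k$ and $\alpha$. We measure $T$ by the largest operator norm of its three parts. Put $\tau=1+\mathrm{tr}\,\Sigma_Z$, and choose $\delta$ with $B\delta\to0$ and $B\tau/(m\delta^2)\to0$.

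For $m$ centered normal vectors with covariance $\Lambda$, Koltchinskii and Lounici (2017) proved

$$\mathrm E\|\hat\Lambda-\Lambda\|^2\le C\{\|\Lambda\|\,\mathrm{tr}\,\Lambda/m+(\mathrm{tr}\,\Lambda/m)^2\}.$$

Together with a direct calculation of the cross-products under (R), this gives $\mathrm E\|T-T_*\|^2\le C\tau/m$. Call a block *good* if $\|T-T_*\|\le\delta$. All blocks are good with probability tending to one, and we condition on a good block 0.

Write $O_2(x)$ for a variable that, when the blocks involved are good, is bounded by one with second moment at most $Cx^2$. The maximum of $2B$ such variables is $O_P(\sqrt Bx)$.

*Step 1: linearization.* On a ball of fixed radius about $T_*$, the leading spectral projection $\hat P$ of $K(T)K(T)^T$ is a resolvent integral over a fixed contour. Choose $\hat\Gamma=\hat P\Gamma(\Gamma^T\hat P\Gamma)^{-1/2}$.

At $T_*$ the left side of (4.3) is the operator $\mathcal L(D)=D\Omega_Z-2\Sigma_2D+\Sigma_2^2D\Omega^{-1}$. In an eigenbasis of $\Sigma_2$, it multiplies the row with eigenvalue $\omega$ by $M(\omega)$. Its inverse is bounded by Lemma 4.1. The remaining operations are products and inverses of bounded, boundedly invertible matrices. So $\tilde b(T)$ has first and second derivatives bounded independently of $d$ on a fixed ball, and $\tilde b(T_*)=b$.

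To first order, $\hat\Gamma=\Gamma+\Xi$ with $\Gamma^T\Xi=0$, and

$$\hat QS_Z\hat\Gamma=QS_Z\Gamma+\Sigma_2\Xi-\Xi\Omega_Z,\qquad \hat QS\hat\Gamma=QS_Z\Gamma-QS_{ZU}\eta^T+\Sigma_2\Xi-\Xi\Omega.$$

The right side of (4.3) is therefore $F-\mathcal L(\Xi)$ to first order. Here, with $e_t=Z_t-\Gamma\eta U_t$,

$$F=m^{-1}\sum_t\big(Qe_tZ_t^T\Gamma-\Sigma_2e_te_t^T\Gamma\Omega^{-1}\big).$$

Thus the linear part of $Q\tilde b$ is $\mathcal L^{-1}(F)\zeta$.

The rows $\gamma_j^TF$ are uncorrelated, with covariance matrices $\omega_jM(\omega_j)/m$. Consequently $L^{(2)}=a^T\mathcal L^{-1}(F)\zeta$ has mean zero and variance $(\sigma_*^2-\sigma_1^2)/m$.

*Step 2: odd functions.* Suppose that $f(T)$ is $L$-Lipschitz on the ball of radius $\delta$ and changes sign when the data are reflected. On the good set, $T$ is a $C/\sqrt m$-Lipschitz function of the data in Frobenius norm. Extend $f(T)$ from the good set to all data with the same Lipschitz constant, and take the odd part of the extension. It has mean zero and agrees with $f(T)$ on the good set, which is invariant under reflection. The Gaussian Poincaré inequality gives

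$$f(T)=O_2(L/\sqrt m). \tag{C.1}$$

*Step 3: the pivot.* Choose the basis $\Gamma$ so that $G=\Gamma+O(\delta)$. Then $H=\Gamma+O(\delta)$, so $\lambda_*$ exists, $\lambda_*=\Gamma^Ta+O(\delta)$, and $v=a-H\lambda_*=Qa+O(\delta)$.

The difference between $v^T\tilde b(T)$ and its linear part is odd and $C\delta$-Lipschitz. By (C.1) and Step 1,

$$v^T\tilde b_i=L_i^{(2)}+O_2(\delta/\sqrt m).$$

The other piece of $\psi_i(\lambda_*)-\theta$ is $N_i=\lambda_*^T\{\hat\delta_i-H^T(b-\tilde b_i)\}$. Under (R) it equals $L^{(1)}_{i'}+O_2(\delta/\sqrt m)$, where $L^{(1)}=a^TP(S_{ZU}S_U^{-1}-\beta)c$.

Under (P), put $\epsilon_t=c^TU_t-b^TZ_t$ and $w=(I-GH^T)(b-\tilde b_i)=O(\delta)$. Then, with sums and moments taken over block $i'$,

$$N_i=\lambda_*^T(G^TS_ZG)^{-1}\,m^{-1}\sum_tG^TZ_t(\epsilon_t+w^TZ_t).$$

Given block $i$, the summands are independent with mean zero. They differ from $\Gamma^TZ_t\epsilon_t$ by $O(\delta)$ in mean square norm. So again $N_i=L^{(1)}_{i'}+O_2(\delta/\sqrt m)$, now with $L^{(1)}=m^{-1}\sum_t a^T\Gamma\Omega_Z^{-1}\Gamma^TZ_t\epsilon_t$.

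In both models $\mathrm{Var}(L^{(1)})=\sigma_1^2/m$. Since $\delta\sqrt{B/m}=o(n^{-1/2})$, we have, uniformly in $i$,

$$\psi_i(\lambda_*)-\theta=L_i^{(2)}+L_{i'}^{(1)}+o_P(n^{-1/2}). \tag{C.2}$$

*Step 4: the nuisance parameter.* On good blocks, $V_i=G+O(\delta)$, $A_i=I+O(\delta)$ and $\hat\delta_i=O(\delta)$. In particular $\epsilon=O(\delta)$. Moreover,

$$V_i^Ta-A_i\lambda_*=V_i^Tv-V_i^T(\hat H_{i'}-H)\lambda_*=O_2(m^{-1/2}).$$

The first term is bounded by (C.1). The second vanishes under (R) and is a least squares error with $u$ regressors under (P).

It follows that $\hat\lambda-\lambda_*$ and $\max_i|V_i^Ta-A_i\hat\lambda|_\infty$ are $O_P(\sqrt{B/m})$. Hence $\Delta$ and $\max_i|\psi_i-\psi_i(\lambda_*)|$ are $o_P(n^{-1/2})$, and (C.2) holds for the $\psi_i$.

*Step 5: conclusion.* Within a block, $L^{(1)}$ is even and $L^{(2)}$ is odd under reflection, so they are uncorrelated. Both are polynomials of degree at most two in normal variables, so their fourth moments are $O(m^{-2})$.

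The pair averages of the leading terms in (C.2) are independent, with mean zero and variance $\sigma_*^2/(2m)$. Therefore $2ms^2=\sigma_*^2+o_P(1)$ and $R=O_P(B^{1/4}m^{-1/2})$. Since $c_B=O(\log B)$ and $z\to\Phi^{-1}(1-\alpha/2)$, the claim about $h$ follows. Lyapunov's theorem gives the normal limit. ∎

### D. Theorem 5.1

Constants depend only on $u,\kappa$ and $\alpha$.

**Upper bounds.** Since $|\theta|\le\|b\|\le\kappa$, we may assume $n\ge2u$ and $\varrho<1$. Split the sample into $2u$ parts of size $m=\lfloor n/(2u)\rfloor$. Let $w_1$ be the average of $X_ty_t$ in the first part. For $j\ge2$ put $w_j=S_jw_{j-1}$, where $S_j$ is the second moment matrix of $X$ in part $j$. Then $\mathrm Ew_j=\Sigma_X^jb$.

For fixed $w$, normality gives $\mathrm{Var}(S_jw)\le2\kappa^2\|w\|^2I/m$, and also $\mathrm{Var}(w_1)\le2\kappa^2I/m$. So $v_j=\|\mathrm{Var}(w_j)\|$ satisfies

$$v_j\le\kappa^2v_{j-1}+2\kappa^2\big(\|\mathrm Ew_{j-1}\|^2+pv_{j-1}\big)/m.$$

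Hence $v_j\le C(1+p/n)^{j-1}/n$, and

$$\mathrm E\max_{j\le2u}\,(a^Tw_j-a^T\Sigma_X^jb)^2\le C\varrho^2. \tag{D.1}$$

Because $b$ lies in the span of $u$ eigenvectors, there is a signed measure $\mu$ on $[\kappa^{-1},\kappa]$ with at most $u$ atoms whose moments are $\mu_j=a^T\Sigma_X^jb$. In particular $\mu_0=\theta$.

Let $\mu'$ be another signed measure with at most $u$ atoms in this interval. The polynomial $\prod(1-x/\omega)$, taken over the atoms $\omega$ of both measures, integrates to zero under each. Its constant term is one, and its coefficients have absolute sum at most $(1+\kappa)^{2u}$. Therefore

$$|\mu_0-\mu_0'|\le(1+\kappa)^{2u}\max_{1\le j\le2u}|\mu_j-\mu_j'|. \tag{D.2}$$

Take the convex hull of the values $\mu_0'$ for which $\max_{1\le j\le 2u}|\mu'_j-a^Tw_j|\le C\varrho$. By (D.1) it has coverage at least $1-\alpha$ when $C$ is large, and by (D.2) its length is at most a constant times $\varrho$. Choosing $\mu'$ to minimize that maximum, to within $\varrho$, gives the upper bound in part 3.

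**Lower bounds.** It suffices to construct two priors on $\Theta$ with the following properties. Each gives $\theta$ a fixed value, the two values differ by a constant multiple of $\varrho$ or more, and the two marginal laws of the data are within $1/2-\alpha$ in total variation. An honest interval then contains both values with probability at least $1/2-\alpha$ under either prior. Le Cam's two-point inequality gives part 3.

*Step 1: the parameters.* Put $s=2u$. For $0<t\le1/s$ and $i=1,\dots,u$, let

$$\omega_{2i-1}=1+(i-1)/u,\qquad \omega_{2i}=\omega_{2i-1}+t.$$

The divided difference at these nodes is $[f]=\sum_{i=1}^s(-1)^i\pi_if(\omega_i)$, where $\pi_i=\prod_{j\ne i}|\omega_i-\omega_j|^{-1}\asymp1/t$. Set $\pi=\sum\pi_i/\omega_i$ and $d_i=\{\pi_i/(\omega_i\pi)\}^{1/2}$. Then $\sum d_i^2=1$ and $d_i\asymp1$.

Choose orthonormal vectors $\gamma_i$ with $a=\sum d_i\gamma_i$. Take unit error variance and

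$$\Sigma_X=I+\sum_i(\omega_i-1)\gamma_i\gamma_i^T,\qquad b^{(0)}=\sum_{i\text{ even}}d_i\gamma_i,\qquad b^{(1)}=\sum_{i\text{ odd}}d_i\gamma_i.$$

Both parameters lie in $\Theta$. Both satisfy (4.1) with a constant depending only on $u$, since the $u$ eigenvalues in each envelope are $1/u$ apart. Also

$$|a^Tb^{(0)}-a^Tb^{(1)}|=\pi^{-1}\big|[1/x]\big|=\Big(\pi\prod_i\omega_i\Big)^{-1}\asymp t.$$

If $p\le C_0n$, take $t=1/s$ and compare $b^{(0)}$ with $(1+c_1/\sqrt n)b^{(0)}$. The Kullback–Leibler divergence is at most $c_1^2$, and a small $c_1$ settles this case.

From now on let $p>C_0n$, where $C_0$ will be chosen large. Obtain the priors by applying to $(\Sigma_X,b^{(0)})$ and $(\Sigma_X,b^{(1)})$ a uniform orthogonal transformation that fixes $a$.

Let $\mathbf X$ be the $n\times p$ design matrix, $\mathbf y$ the response vector and $N=\mathbf X\mathbf X^T$. The maximal invariant under these transformations is $(N,\mathbf Xa,\mathbf y)$. Given this invariant, the data are uniform on an orbit under both priors. So it is enough to compare the two laws of the invariant.

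*Step 2: the hidden components given $N$.* Write $\mathbf X\gamma_i=\omega_i^{1/2}g_i$, $g=(g_1,\dots,g_s)$ and $\Lambda=\mathrm{diag}(\omega_i)$. Then $N=g\Lambda g^T+W$, where $g$ is standard normal and $W$ is an independent standard Wishart matrix with $p-s$ degrees of freedom. The law of $(g,N)$ is the same under both hypotheses.

Put $\nu=p-s-n-1$. For large $C_0$ we have $\nu\ge\max(n,10,p/2)$. The conditional law $P_N$ of $g$ given $N$ has density proportional to

$$\exp\Big\{-\tfrac12\sum_i(1-\omega_i)\|g_i\|^2\Big\}\det(N-g\Lambda g^T)^{\nu/2}$$

on the set where $g\Lambda g^T<N$. We compare it with the law $Q_N$ under which the $g_i$ are independent centered normal vectors with precision matrices $\Pi(\omega_i)$, where

$$\Pi(\omega)=I+\omega(\nu N^{-1}-I)+\omega^2nN^{-1}.$$

The covariance bound quoted in Appendix C gives $\mathrm E\|N-\nu I\|\le C\sqrt{np}$. Choose $C'$ so that the event $\mathcal G=\{\|N-\nu I\|\le C'\sqrt{np}\}$ fails with probability at most $(1/2-\alpha)/3$. For large $C_0$, on $\mathcal G$,

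$$\|N^{-1}\|\le4/p,\qquad \|\Pi(\omega)-I\|\le1/2\ \text{ for all complex }|\omega|\le r_0, \tag{D.3}$$

where $r_0=c_2\sqrt{p/n}\ge4$ and $c_2$ depends only on $C'$. In particular $Q_N$ is well defined on $\mathcal G$.

The gradient of the log density of $P_N$ is $-g(I-\Lambda)-\nu W^{-1}g\Lambda$. Since $W^{-1}g=N^{-1}g(I+\Lambda g^TW^{-1}g)$,

$$\nabla\log\frac{dP_N}{dQ_N}=-N^{-1}g\Lambda\,(\nu g^TW^{-1}g-nI)\,\Lambda. \tag{D.4}$$

For a unit vector $x\in\mathbb R^s$, the variable $x^Tg^TW^{-1}gx$ is a ratio of independent $\chi^2_n$ and $\chi^2_{\nu+2}$ variables (Muirhead (1982, Theorem 3.2.12)). By polarization,

$$\mathrm E\|\nu g^TW^{-1}g-nI\|_F^4\le Cn^2.$$

Also $\mathrm E\|g\|_F^4\le Cn^2$. By (D.3) and the Cauchy–Schwarz inequality, the squared Frobenius norm of (D.4), restricted to $\mathcal G$, has expectation at most $Cn^2/p^2$.

The Gaussian logarithmic Sobolev inequality (Gross (1975)) states that if $Q$ is normal with covariance at most $2I$, then $\mathrm{KL}(P\|Q)\le\mathrm E_P\|\nabla\log(dP/dQ)\|^2$. It applies here because $(dP_N/dQ_N)^{1/2}$ is continuously differentiable with compact support. Pinsker's inequality now gives

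$$\mathrm E\{1_{\mathcal G}\,\mathrm{TV}(P_N,Q_N)\}\le Cn/p. \tag{D.5}$$

*Step 3: cancellation.* Let $x_0$ and $x_1$ be the sums of $d_i\omega_i^{1/2}g_i$ over even and odd $i$. Then $\mathbf Xa=x_0+x_1$. Under hypothesis $j$, $\mathbf y$ equals $x_j$ plus independent standard normal noise. Passing from one hypothesis to the other therefore amounts to exchanging $x_0$ and $x_1$.

Under $Q_N$ these two vectors are independent and normal. Their covariance matrices $\Psi_0$ and $\Psi_1$ have eigenvalues bounded above and away from zero, and $\Psi_0-\Psi_1=\pi^{-1}[\Pi^{-1}]$. By (D.3) and Cauchy's formula,

$$\big\|[\Pi^{-1}]\big\|\le\frac1{2\pi_0}\oint_{|\omega|=r_0}\frac{\|\Pi(\omega)^{-1}\|}{\prod_i|\omega-\omega_i|}\,|d\omega|\le\frac{2r_0}{(r_0-2)^{2u}}\le C(n/p)^{u-1/2},$$

where $2\pi_0$ is the circumference of the unit circle. The exchange thus changes the law under $Q_N$, in total variation, by at most

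$$C\|\Psi_0-\Psi_1\|_F\le Ct\sqrt n\,(n/p)^{u-1/2}.$$

Adding (D.5) once for each hypothesis, the distance between the two marginal laws is at most

$$(1/2-\alpha)/3+Cn/p+Ct\sqrt n\,(n/p)^{u-1/2}.$$

Choose $C_0$ large and $t=c_3\varrho$ with $c_3$ small. The distance is then at most $1/2-\alpha$, and the two values of $\theta$ differ by a constant multiple of $\varrho$ or more. ∎
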